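\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xn}{x_\natural}
\newcommand{\qn}{q_\natural}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dv}{div}

\title{Local Averaging Is Optimal Under Arbitrary Centered Noise:\\ A Four-Thirds Law for Manifold Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local averaging is a standard way to clean data that lie near a manifold. It appears to need only that the noise average to zero, yet its guarantees assume Gaussian, nearly perpendicular, or very small noise. We determine what is achievable when the noise is only known to be centered and $\sigma$-subgaussian, with a law that may depend arbitrarily on the clean signal. For a $d$-dimensional manifold of reach $\tau$ in $\R^D$, the best Hausdorff accuracy is $\tau(\sigma\sqrt d/\tau)^{4/3}$. A two-stage local average attains it, and two manifolds this far apart can generate exactly the same data distribution. We find the finite-sample minimax rate up to universal constants, jointly in the sample size, both dimensions, the noise level, the reach and the volume. The result holds for $\sigma\lesssim\tau/\sqrt H$, where $H$ is the metric entropy at the scale of the reach, so the norm of the noise may far exceed $\tau$. In high ambient dimension this threshold is sharp: a constant factor above it, the unavoidable error is of order $\tau$. We also find the exact exponent of identifiability for $C^k$ manifolds and noise with only $p$ moments.
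\end{abstract}

\section{Introduction}

Many high-dimensional datasets are noisy measurements of signals on a low-dimensional manifold. The noise is seldom isotropic Gaussian. Binary observations, stochastic rounding and randomly missing entries all produce errors whose covariance and shape change with the signal. What these errors have in common is that their conditional mean is zero. This is the reason to average neighboring samples: the signals are alike, and the errors should cancel.

The cancellation is imperfect, because neighbors are selected using the same noise that one hopes to remove. Shen, Wang, Lamy, Avagyan and Wright \cite{source} control this selection bias for noise $\mathcal N(0,\sigma^2I_D)$ with $\sigma\sqrt D\lesssim\tau$, where $\tau$ is the reach. They show that two rounds of averaging produce a landmark at distance about $\sigma\sqrt d$ from the manifold. Their proof rests on the exact shape of the chi-square density. They also suggest that the true limit on the noise level is set by its largest component along the secants of the manifold, rather than by its norm.

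This leaves a basic question. \emph{If we know only that the noise is centered and is small in each fixed direction, how accurately can the manifold be recovered, and is local averaging the right method?}

We answer this question up to universal constants. Below, $H$ is the metric entropy parameter defined in Section~\ref{sec:model}.

\begin{framed}
\noindent\textbf{Results (sketch).} For unknown, signal-dependent, centered $\sigma$-subgaussian noise:
\begin{itemize}
\item If $\sigma\sqrt H\lesssim\tau$, local averaging recovers the whole manifold to accuracy $\sigma\sqrt d\,(\sigma\sqrt d/\tau)^{1/3}$, in every ambient dimension and with the optimal dependence on the sample size.
\item No method does better, even with infinitely many samples.
\item If $\sigma\sqrt H\gtrsim\tau$ and $D\gtrsim H$, no method has error $o(\tau)$.
\end{itemize}
\end{framed}

So the accuracy of \cite{source} can be improved under much weaker assumptions on the noise. On the other hand, the accuracy $O(\sigma^2)$ of current manifold fitting methods cannot hold for all centered noise. The main tools are a relative entropy bound on the selection bias, valid for every subgaussian law, and a construction of centered noise that erases a bump from a manifold exactly.

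\section{Relation to the Literature}

For isotropic Gaussian noise, deconvolution identifies the manifold, at logarithmic rates \cite{gpvw-deconv}. Accuracy of order $\sigma^2$, in some cases up to a logarithm, is attainable with polynomially many samples \cite{filn,yao,liyao}. Large Gaussian noise is treated through the convex hull in \cite{filn-large,convex}. Other work assumes noise that is uniform in the normal directions \cite{gpvw}, or samples that are uniform in a tube \cite{as}. Each of these results uses the specific noise law. Without noise the minimax rate is $(\log n/n)^{2/d}$ \cite{kz}. For bounded perpendicular noise of unknown law, the upper bound of \cite{al} contains a term linear in the noise magnitude.

The closest work is that of Puchkin and Spokoiny \cite{ps}. They allow centered noise of unknown law with $\|z\|\le\varrho<\tau$. They obtain the two sampling terms of our rate, up to factors depending on the dimensions, provided that $\varrho$ and the tangential part of the noise vanish quickly as $n$ grows. We allow fixed noise of any direction and of norm far above $\tau$, and we identify the error that remains as $n\to\infty$.\footnote{At the edge of their condition (A4.2), where the noise direction is unrestricted and $\varrho\asymp n^{-4/(3d+4)}$, the rate stated in the arXiv version of \cite{ps} is $\varrho^{3/2}$ up to logarithms. Our lower bound $\varrho^{4/3}$ also holds for bounded noise. That case therefore appears to need a further hypothesis, such as regular dependence of the noise law on the signal.}

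Several ingredients come from earlier work. The split into signal and noise averages, and Lemma~\ref{lem:avg}, follow \cite{source}. Gaussian weights along an estimated tangent plane are used in \cite{ps}, a preliminary PCA step in \cite{filn}, and unions of local convex hulls in \cite{divol}. Our first stage uses the resilience property of \cite{scv}. Bounding a selection bias by relative entropy is an idea from adaptive data analysis \cite{rz}. Finally, Bo\l botowski and Bouchitt\'e \cite{bb} show that test functions with bounded Hessian determine the least total variance of centered noise that makes two measures coincide. This duality guided our argument. We need tail bounds at every clean point, so we construct the noise directly.

\section{Problem Formulation}\label{sec:model}

Fix $1\le d<D$, $\tau,\sigma>0$ and $N\ge1$. Let $\omega_d$ be the volume of the unit ball in $\R^d$. A \emph{model} has two parts. The first is a smooth, compact, connected $d$-dimensional submanifold $\M\subset\R^D$ without boundary, such that
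\[
\operatorname{reach}(\M)\ge\tau,\qquad \vol(\M)\le N\omega_d\tau^d .
\]
The second is a joint law for $x=\xn+z$, where $\xn$ is uniform on $\M$ and
\begin{equation}\label{eq:noise}
\E\bigl[e^{\ip vz}\mid \xn\bigr]\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\R^D .
\end{equation}
Condition \eqref{eq:noise} implies $\E[z\mid\xn]=0$ and $\E[zz^\top\mid\xn]\preceq\sigma^2I$. It covers $\mathcal N(0,\Sigma(\xn))$ for any function $\Sigma(\cdot)\preceq\sigma^2I$. It also covers noise whose coordinates are conditionally independent, centered and bounded by $\sigma$.

We observe two batches, each of $n$ independent copies of $x$, and estimate $\M$ in Hausdorff distance $\dH$. The parameters $d,\tau,\sigma,N$ are known. The letters $c,C$ denote positive universal constants unless stated otherwise. Put
\[
H=d+\log N .
\]
The manifold can be covered by $e^{CH}$ balls of radius $c\tau$. The Gaussian width of its set of unit secants is at most $C\sqrt H$ \cite{ist}. Thus $\sigma\sqrt H\lesssim\tau$ is the form that the secant condition proposed in \cite{source} takes over this class.

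\section{Main Result: Optimality of Two-Stage Local Averaging}

The minimax rate will be
\begin{equation}\label{eq:rate}
\varepsilon_n=\tau\left[\Bigl(\frac{\sigma\sqrt d}{\tau}\Bigr)^{4/3}
+\Bigl(\frac{N\sigma^2(D+\log n)}{\tau^2n}\Bigr)^{\frac2{d+4}}
+\Bigl(\frac{N\log n}{n}\Bigr)^{\frac2d}\right].
\end{equation}
The algorithm first finds coarse \emph{anchors}: averages that barely move when most of their points are removed. It then averages with Gaussian weights along a rough tangent plane, using only samples whose nearest anchor is close by. Neither step depends on the norm of the noise being small.

\begin{framed}
\noindent\textbf{Algorithm 1} ($\mathtt{TwoStageAveraging}$). Rescale so that $\tau=1$, and set
\[
R=10^{-5},\quad s=R^2,\quad s_0=s/50,\quad K=\lceil N(4/s_0)^d\rceil,\quad \rho=5000\sqrt{\varepsilon_n},\quad r=\rho/\sqrt d .
\]
\textbf{Stage I.} Partition the first batch into at most $K$ groups, each of size at least $n/(2K)$. Require that, in each group, every subset of at least $n/(2K^2)$ points has average within $4s_0$ of the group average. The set $\mathcal O$ of anchors consists of the group averages.

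\smallskip\noindent
\textbf{Stage II.} Let $o(x)$ be an anchor nearest to $x$. For each $o\in\mathcal O$:
\begin{enumerate}
\item Choose a $d$-dimensional subspace $T_o$ such that $d(o'-o,T_o)\le R/100$ for all anchors $o'$ with $\|o'-o\|\le R$. Let $P_o$ be the projector onto $T_o$.
\item For each point $u$ with $\|u\|\le2s$ of a cubic lattice of spacing $r$ in $T_o$, use the second batch to form the landmark
\[
q=\frac{\sum_iw(x_i)x_i}{\sum_iw(x_i)},\qquad
w(x)=\mathbf 1_{\{\|o(x)-o\|\le R\}}\exp\Bigl(-\frac{\|P_o(x-o)-u\|^2}{2r^2}\Bigr).
\]
\end{enumerate}
\textbf{Output.} The set $\mathcal Q$ of landmarks, and $\widehat\M=\bigcup_{q\in\mathcal Q}\conv\bigl(\mathcal Q\cap B(q,C_1\rho)\bigr)$.
\end{framed}

\begin{theorem}[Accuracy Under Arbitrary Centered Noise]\label{thm:upper}
There are universal constants $c_0,C_0,C_1,C$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
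\sigma\sqrt H\le c_0\tau,\qquad n\ge e^{C_0H}\bigl(1+\sigma^2D/\tau^2\bigr).
\end{equation}
In every model, the next two statements hold with probability at least $1-1/n$.

\smallskip\noindent\textbf{Stage I (Coarse Localization).} An admissible partition exists, and every admissible partition gives $\dH(\mathcal O,\M)\le s\tau$.

\smallskip\noindent\textbf{Stage II (Fine Refinement).} The subspaces $T_o$ exist, and $\dH(\widehat\M,\M)\le C\varepsilon_n$.

\smallskip\noindent Stage II runs in time polynomial in $n$ and $D$. If also $\sigma\le\tau\max\{c_0/\sqrt D,\,e^{-C_0H}\}$, then Stage I can be replaced by a polynomial-time procedure with the same accuracy.
\end{theorem}

All three terms of the rate are necessary, and so is the condition on $\sigma$.

\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
Suppose that $N\ge C_0^d$.
\begin{enumerate}
\item[(a)] For all $D>d$ and $\sigma>0$, there are two models with the same law of $x$ whose manifolds satisfy
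\[
\dH(\M_+,\M_-)\ge c\,\tau\min\{1,\sigma\sqrt d/\tau\}^{4/3}.
\]
If $c$ is allowed to depend on $d$, one may also require $\|z\|\le\sigma$ almost surely.
\item[(b)] Under \eqref{eq:regime}, for every estimator there is a model in which its error is at least $c\,\varepsilon_n$ with probability at least $1/4$.
\item[(c)] If $D\ge C_0H$ and $\sigma\sqrt H\ge C_0\tau$, there are two models with the same law of $x$ and $\dH(\M_+,\M_-)\ge c\tau$.
\end{enumerate}
\end{theorem}

Just below the secant threshold, the best accuracy with unlimited data is of order $\tau(d/H)^{2/3}$. Just above it, the error is at least $c\tau$. When $H\gg d$, the error therefore jumps as $\sigma$ changes by a constant factor. For known Gaussian noise the manifold is identifiable at every noise level, so this barrier comes from not knowing the noise law.

Next we ask what higher smoothness gains and what heavy tails cost. Take $\tau=1$, and fix an integer $k\ge2$, a real $p\ge2$, and a constant $B$ that is large enough in terms of $d$ and $k$. Require that $\M$ be, around each of its points, the graph of a map on the tangent ball of radius $1/8$ whose derivatives up to order $k$ have operator norm at most $B$. Replace \eqref{eq:noise} by
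\[
\E[z\mid\xn]=0,\qquad \E\bigl[|\ip vz|^p\mid\xn\bigr]\le\sigma^p\quad\text{for all unit vectors }v .
\]
Let $\Omega(\sigma)$ be the supremum of $\dH(\M,\M')$ over pairs of such models with the same law of $x$.

\begin{theorem}[Smoothness and Heavy Tails]\label{thm:heavy}
Let $N\ge C_0^d$ and
\[
\gamma=\min\Bigl\{\frac{2k}{k+1},\ \frac{kp^2}{kp+d(p-1)},\ \frac{kp}{d}\Bigr\}.
\]
Then $c\sigma^\gamma\le\Omega(\sigma)\le C\sigma^\gamma$ for $\sigma\le c$, with an extra factor $\sqrt{\log(1/\sigma)}$ in the upper bound when $p=d=2$. Here $c$ and $C$ depend on $d,k,p,N,B$, but not on $D$.
\end{theorem}

No finite smoothness gives accuracy $\sigma^2$. For $C^2$ manifolds and noise of finite variance, $\gamma$ equals $4/3$ for $d\le2$, equals $8/7$ for $d=3$, and equals $4/d$ for $d\ge4$.

\section{Framework of Analysis and Proof Ideas}

\subsection{Signal Error and Noise Error}

Take $\tau=1$. A landmark is a weighted average of clean points plus a weighted average of noise vectors. The clean points lie at root mean square distance $O(\rho)$ from a point of $\M$, so their average is within $O(\rho^2)$ of $\M$.

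For the noise, fix the clean point. Weighting changes the law of $z$. The weights vary slowly and involve only $d$ coordinates, so the new law has relative entropy $O(\sigma^2d^2/\rho^2)$ with respect to the old one. A subgaussian mean moves by at most $\sigma\sqrt{2\,\mathrm{KL}}$ under such a change. The selection bias is therefore $O(\sigma^2d/\rho)$, whatever the ambient dimension. Balancing $\rho^2$ against $\sigma^2d/\rho$ gives the error $(\sigma^2d)^{2/3}$.

\subsection{Hiding a Bump With Centered Noise}

Consider a plane curve $(u,f(u))$ and the centered noise $(\sigma g,\,b(u)g/\sigma)$, where $g$ is standard normal. At a given observed abscissa, the mean observed height is a smoothed version of $f-b'$. If $b'=f$, the bump disappears from the mean. The noise has size $O(\sigma)$ when $|b|\lesssim\sigma^2$, which permits a bump whose height times width is $\sigma^2$. The reach permits a height equal to the squared width. This again gives $\sigma^{4/3}$. A symmetrization then makes the full laws for $f$ and $-f$ agree.

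A second construction uses rare long jumps. Distant parts of the manifold send a little mass to a decoy copy of the bump. This gives the secant threshold and the two heavy-tail exponents.

\section{Discussion, Limitations, and Future Work}

When nothing is known about subgaussian noise beyond its scale and its zero mean, local averaging is minimax optimal, and its limiting error is the true ambiguity of the problem.

Several questions remain. When $\sigma/\tau$ lies between $\max\{c_0/\sqrt D,e^{-C_0H}\}$ and $c_0/\sqrt H$, our first stage is an exhaustive search, and we do not know whether it can be made efficient. The output $\widehat\M$ is a union of polytopes rather than a smooth manifold, and the bandwidth requires a bound on $\sigma$. Theorem~\ref{thm:heavy} concerns identifiability only and gives no finite-sample rate. Finally, the noise law in Theorem~\ref{thm:lower}(a) varies over distances of order $(\sigma^2d\tau)^{1/3}$. It would be useful to know the optimal accuracy when the law is unknown but varies more slowly.

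\appendix

\section{Analyzing the Landmarks}\label{app:main}

In all appendices $\tau=1$. We write $\mu$ for the uniform law on $\M$, and put $N_\M=\vol(\M)/\omega_d\le N$ and $L=D+\log n$. The standard geometric facts (G1)--(G4) are listed in Appendix~\ref{app:support}.

Note that $K\le e^{CH}$ and $H\ge d$. If $c_0$ is small and $C_0$ is large, then \eqref{eq:regime} makes $\rho$ smaller than any prescribed universal constant, and makes $n$ larger than any prescribed power of $K$. The definition of $\rho$ gives
\begin{equation}\label{eq:rho}
\sigma^2d\le\rho^3,\qquad n\rho^d\ge5000^dN\max\{\log n,\ \sigma^2L/\rho^4\}.
\end{equation}
In particular $\sigma^2/r^2\le\rho\le s$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{(a) Anchors.} Take a maximal $s_0$-separated set $\{y_j\}\subset\M$, and partition $\M$ into its Voronoi cells. Cell $j$ lies within $s_0$ of $y_j$ and has mass at least $1/K$ by (G4). Hence there are at most $K$ cells, and connectedness gives $\operatorname{diam}\M\le K$. By Chernoff's bound, with probability at least $1-n^{-2}$ each cell contains at least $n/(2K)$ clean points of the first batch.

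Let $\bar z_S$ be the average noise over an index set $S$ of size $t\ge n/(2K^2)$. A $1/2$-net of the sphere gives $\mathbb P(\|\bar z_S\|>s_0)\le5^De^{-ts_0^2/(8\sigma^2)}$. There are at most $(2eK^2)^t$ sets of this size. By \eqref{eq:regime},
\[
ts_0^2/(8\sigma^2)\ge t\log(2eK^2)+2D+3\log n .
\]
So with probability at least $1-n^{-2}$, all these averages have norm at most $s_0$. Then any $n/(2K^2)$ or more samples from cell $j$ have average within $2s_0$ of $y_j$.

It follows that the partition by cells is admissible. Now take any admissible partition. By pigeonhole, each group shares at least $n/(2K^2)$ samples with some cell, and each cell shares that many with some group. For such a pair, the group average is within $6s_0$ of $y_j$. Hence $\dH(\mathcal O,\M)\le7s_0\le s$. From now on we condition on the first batch, and use only $|\mathcal O|\le K$ and $\dH(\mathcal O,\M)\le s$.

\smallskip
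\emph{(b) Charts.} Fix an anchor $o$ and a point $o_\natural\in\M$ within $s$ of it. Let $T=T_{o_\natural}\M$ and $\mathcal Y=\{o'-o:o'\in\mathcal O,\ \|o'-o\|\le R\}$. By (G1), each point of $\mathcal Y$ is within $2s+(R+2s)^2/2\le3R^2$ of $T$. For $v\in T$ with $\|v\|\le R-2s$, an anchor near $\exp_{o_\natural}v$ gives a point of $\mathcal Y$ within $3R^2$ of $v$, by (G2). Thus
\begin{equation}\label{eq:disc}
\dH\bigl(\mathcal Y,\ T\cap B(0,R)\bigr)\le5R^2 .
\end{equation}
So $T$ is a valid choice of $T_o$, and every valid choice satisfies $\|P_o-P_T\|\le1/50$. Put $A=\M\cap B(o,2R)$. By (G1) and (G3), $P_o$ maps the tangent space at each point of $A$ onto $T_o$, and
\begin{equation}\label{eq:chart}
\|P_o(x-y)\|\ge\tfrac12\|x-y\|\qquad(x,y\in A).
\end{equation}
Fix a lattice point $u$, and minimize $\|P_o(x-o)-u\|$ over $x\in A$. The value at $o_\natural$ is at most $3s$. By \eqref{eq:chart}, a minimizer $\qn$ lies within $12s$ of $o_\natural$, so it is interior to $A$. The minimum is then zero. Hence $P_o(\qn-o)=u$ and $\|\qn-o\|\le7s$.

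\smallskip
\emph{(c) Nearest anchors.} Given $\xn$, take an anchor $o_1$ within $s$ of it. Suppose that an anchor $o_2$ with $\|o_2-\xn\|\ge R/2$ is at least as close to $x$ as $o_1$ is. Then
\[
2\ip z{o_2-o_1}\ge\|o_2-\xn\|^2-\|o_1-\xn\|^2\ge(R/2-s)\|o_2-o_1\| .
\]
A union bound gives
\begin{equation}\label{eq:beta}
\mathbb P\bigl(\|o(x)-\xn\|\ge R/2\mid\xn\bigr)\le\beta:=Ke^{-R^2/(50\sigma^2)} .
\end{equation}
Put $A_0=\M\cap B(o,R/2)$. Except with conditional probability $\beta$, the indicator in $w$ equals $1$ if $\xn\in A_0$, and equals $0$ if $\xn\notin A$.

\smallskip
\emph{(d) Weights.} Write
\[
a=\|\xn-\qn\|,\quad \xi=P_o(\xn-\qn),\quad \phi=e^{-\|\xi+P_oz\|^2/(2r^2)},\quad W=\E[w\mid\xn],\quad Z=\E w .
\]
Thus $w$ is $\phi$ times the indicator. Dropping $\|P_oz\|^2$ from the exponent and using \eqref{eq:noise} and \eqref{eq:chart}, we get
\begin{equation}\label{eq:W}
W\le\E[\phi\mid\xn]\le e^{-\|\xi\|^2/(4r^2)}\le e^{-a^2/(16r^2)}\ \text{ on }A,\qquad W\le\beta\ \text{ off }A .
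\end{equation}
If $a\le\rho$, then $\xn\in A_0$, and Jensen's inequality gives $\E[\phi\mid\xn]\ge e^{-(\rho^2+\sigma^2d)/(2r^2)}\ge e^{-d}$. Since $\beta\le e^{-d}/2$, (G4) yields $Z\ge(\rho/11)^d/N_\M$. Since $A\subset B(\qn,1/4)$, (G4) also yields
\begin{equation}\label{eq:int}
\int_Ae^{-a^2/(64r^2)}d\mu
=\int_0^\infty e^{-t}\mu\bigl(A\cap\{a\le8r\sqrt t\}\bigr)dt
\le\frac{(24r)^d\,\Gamma(\frac d2+1)}{N_\M}\le e^{6d}Z .
\end{equation}
Put $\vartheta=\rho^2Z/K^2$. Then $\log(1/\vartheta)\le C\bigl(H+d\log\frac1{\sigma^2d}\bigr)$, while $\log(1/\beta)\ge c/\sigma^2-CH$. Because $\sigma^2d\le\sigma^2H\le c_0^2$, a small enough $c_0$ gives
\begin{equation}\label{eq:small}
\beta\le\vartheta^{16}.
\end{equation}
Finally let $m=nZ$ and $w_i=w(x_i)$. By \eqref{eq:rho} and $5000\ge11e^6$,
\begin{equation}\label{eq:m}
m\ge e^{6d}\max\{\log n,\ \sigma^2L/\rho^4\}.
\end{equation}
By Chernoff's bound, with probability at least $1-n^{-4}$,
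\begin{equation}\label{eq:count}
m/2\le\textstyle\sum_iw_i\le2m .
\end{equation}

\smallskip
\emph{(e) Landmarks.} Lemmas~\ref{lem:noise} and \ref{lem:signal} show that, with probability at least $1-Cn^{-4}$,
\[
\frac{\|\sum_iw_iz_i\|}{\sum_iw_i}\le C\rho^2,\qquad \frac{\sum_iw_ia_i^2}{\sum_iw_i}\le C\rho^2 .
\]
Lemma~\ref{lem:avg} then gives $d(q,\M)\le C\rho^2$, and Cauchy--Schwarz gives $\|q-\qn\|\le C\rho$. Each anchor has at most $\omega_d(3s/r)^d\le\rho^{-d}\le n$ lattice points, so there are at most $n^2$ landmarks. Both bounds therefore hold for all landmarks with probability at least $1-Cn^{-2}$. Together with (a), the total failure probability is at most $1/n$.

Each $x\in\M$ is within $s$ of an anchor $o$, and $P_o(x-o)$ is within $\rho/2$ of one of its lattice points. By \eqref{eq:chart}, the corresponding $\qn$ is within $\rho$ of $x$. So every point of $\M$ has a landmark within distance $\rho'=C'\rho$, where $C'$ is universal. Set $C_1=8C'$.

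\smallskip
\emph{(f) Reconstruction.} A point of $\widehat\M$ is a convex combination of landmarks in a ball of radius $C_1\rho$. Move each of them to a nearest point of $\M$ and apply Lemma~\ref{lem:avg}. This shows that the point is within $C\rho^2$ of $\M$.

Conversely, let $x\in\M$ and $\mathcal Q_x=\mathcal Q\cap B(x,4\rho')$. For a unit vector $v\in T_x\M$, a landmark $q$ within $\rho'$ of $\exp_x(3\rho'v)$ lies in $\mathcal Q_x$, and $\ip v{q-x}>0$ by (G2). By the separation theorem, some convex combination of $\mathcal Q_x$ differs from $x$ by a normal vector. By (G1) and (e), this vector has length at most $C\rho^2$. The combination belongs to $\widehat\M$, since $\operatorname{diam}\mathcal Q_x\le C_1\rho$. Hence $\dH(\widehat\M,\M)\le C\rho^2\le C\varepsilon_n$.

The claims about running time follow from Lemmas~\ref{lem:plane} and \ref{lem:fast}.
\end{proof}

\section{Controlling the Noise Average}

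\begin{lemma}[Selection Bias]\label{lem:bias}
Suppose that $\E e^{\ip vz}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Let $P$ be an orthogonal projector of rank $d$, let $\xi$ lie in its range, and put $\phi=e^{-\|\xi+Pz\|^2/(2r^2)}$. Then
\[
\frac{\|\E[\phi z]\|}{\E\phi}\le\frac{\sigma^2\sqrt d}{r}+\frac{2\sigma^2\|\xi\|}{r^2}.
\]
\end{lemma}

\begin{proof}
Let $Q$ have density $\phi/\E\phi$ with respect to the law of $z$. Let $\mathrm{KL}$ be its relative entropy, and put $b=\E_Qz$. The Gibbs variational inequality gives $\ip vb\le\mathrm{KL}+\sigma^2\|v\|^2/2$. Taking $v=b/\sigma^2$ gives $\|b\|^2\le2\sigma^2\mathrm{KL}$. By Jensen's inequality and $\E z=0$,
\[
\mathrm{KL}=\E_Q\log\phi-\log\E\phi
\le\frac{\E\|\xi+Pz\|^2-\E_Q\|\xi+Pz\|^2}{2r^2}
\le\frac{\sigma^2d+2\|\xi\|\|b\|}{2r^2}.
\]
Solving the resulting quadratic inequality for $\|b\|$ proves the claim.
\end{proof}

\begin{lemma}[Noise Average]\label{lem:noise}
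In the setting of Appendix~\ref{app:main}(d), $\|\sum_iw_iz_i\|\le C\rho^2m$ with probability at least $1-Cn^{-4}$.
\end{lemma}

\begin{proof}
\emph{Expectation.} Put $\tilde w=\phi\,\mathbf 1_{A_0}(\xn)$. On $A\setminus A_0$ we have $a\ge R/3$. So \eqref{eq:beta}--\eqref{eq:small} give
\[
\E\sqrt{\E[(w-\tilde w)^2\mid\xn]}
\le\sqrt\beta+\int_{A\setminus A_0}e^{-a^2/(32r^2)}d\mu
\le\sqrt\beta+e^{-cd/\rho^2}e^{6d}Z\le2\rho^2Z .
\]
Hence $Z/2\le\E\tilde w\le2Z$. Conditional Cauchy--Schwarz in each direction also gives $\|\E[(w-\tilde w)z]\|\le2\sigma\rho^2Z$. By Jensen's inequality, \eqref{eq:W} and \eqref{eq:int},
\[
\frac{\E[\tilde wa^2]}{\E\tilde w}\le64r^2\log\frac{\E[\tilde we^{a^2/(64r^2)}]}{\E\tilde w}\le64r^2\log(2e^{6d})\le C\rho^2 .
\]
Now apply Lemma~\ref{lem:bias} conditionally on $\xn$, using $\|\xi\|\le a$:
\[
\|\E[\tilde wz]\|\le\frac{\sigma^2d}{\rho}\,\E\Bigl[\tilde w\Bigl(1+\frac{2a}\rho\Bigr)\Bigr]\le C\,\frac{\sigma^2d}{\rho}\,Z .
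\]
By \eqref{eq:rho}, we conclude that $\|\E[wz]\|\le C\rho^2Z$.

\smallskip
\emph{Fluctuation.} Put $m'=n\E\sqrt W$. By \eqref{eq:W}--\eqref{eq:small}, $m\le m'\le2e^{6d}m$. Fix a unit vector $v$, and put $Y=\ip vz$ and $\lambda=\sigma^{-1}\sqrt{L/m'}$.

Suppose first that $L\le m'$, so that $\lambda\sigma\le1$. The inequality $e^t\le1+t+t^2e^{|t|}$ and conditional Cauchy--Schwarz give
\[
\E e^{\lambda wY}\le1+\lambda\E[wY]+C\lambda^2\sigma^2\,\E\sqrt W .
\]
By Markov's inequality, $\sum_iw_iY_i\le n\E[wY]+C\sigma\sqrt{m'L}$ except with probability $e^{-4L}$.

Suppose next that $L>m'$. Conditional Cauchy--Schwarz and \eqref{eq:noise} give $\E[we^{\lambda Y-\lambda^2\sigma^2}]\le\E\sqrt W$. By Lemma~\ref{lem:sum}, except with probability $e^{-4L}$,
\[
\lambda\textstyle\sum_iw_iY_i\le\lambda^2\sigma^2\sum_iw_i+m'+4L .
\]
On the event \eqref{eq:count}, this gives $\sum_iw_iY_i\le C\sigma\sqrt{m'L}$.

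Take a union bound over a $1/2$-net of at most $5^D$ directions. In both cases,
\[
\|\textstyle\sum_iw_iz_i\|\le C\rho^2m+C\sigma\sqrt{e^{6d}mL}.
\]
The last term is at most $C\rho^2m$ by \eqref{eq:m}.
\end{proof}

\section{Controlling the Signal Average}

\begin{lemma}[Spread of the Weighted Signals]\label{lem:signal}
In the setting of Appendix~\ref{app:main}(d), $\sum_iw_ia_i^2\le C\rho^2m$ with probability at least $1-Cn^{-4}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sum} with weight $w\mathbf 1_A(\xn)$ and $Y=a^2/(64r^2)-6d$. By \eqref{eq:W} and \eqref{eq:int}, $\E[w\mathbf 1_Ae^Y]\le Z$. So, except with probability $n^{-4}$,
\[
\sum_{i:\,x_{i\natural}\in A}w_ia_i^2\le64r^2\Bigl(6d\sum_iw_i+m+4\log n\Bigr).
\]
On the event \eqref{eq:count}, the right side is at most $C\rho^2m$.

Let $X$ count the samples with $x_{i\natural}\notin A$ and $w_i>0$, and put $j=\lceil n\vartheta\rceil$. By \eqref{eq:beta} and \eqref{eq:small},
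\[
\mathbb P(X\ge j)\le(en\beta/j)^j\le\vartheta^{8j}.
\]
If $\vartheta\le n^{-1/2}$, this is at most $n^{-4}$. Otherwise $j\ge\sqrt n$, and it is at most $e^{-8\sqrt n}\le n^{-4}$. When $X<j$, these samples contribute at most $n\vartheta K^2=\rho^2m$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Manifolds With Bumps}

For $\Lambda\ge1$, a \emph{pancake} is the boundary of a smooth convex body of revolution in $B^d(0,\Lambda+C)\times[-C,0]$, with principal curvatures at most $1/4$ and a flat top face containing $B^d(0,\Lambda)$. One is obtained by joining two parallel discs of radius $\Lambda+4$ along a fixed smooth profile. Its reach is at least $4$ by Blaschke's rolling theorem. Surface area is monotone on convex bodies, so its volume is between $\omega_d\Lambda^d$ and $\omega_d(C\Lambda)^d$.

Let $\M_0$ have reach at least $4$ and contain a flat $d$-disc. Let $e$ be a unit normal to the disc, and let $f$ be compactly supported in it, with $\|f\|_{C^2}\le c$. Replacing the disc by the graph of $fe$ leaves the reach at least $1$. Indeed, use coordinates $(u,y)$ along and normal to the disc. The new manifold is the image of $\M_0$ under $(u,y)\mapsto(u,y+\chi(\|y\|)f(u)e)$, where $\chi$ is a cutoff equal to $1$ near $0$ and to $0$ beyond $2$. By \cite[Theorem 4.19]{federer}, if a diffeomorphism, its inverse and its derivative have Lipschitz constants $l_1,l_2,l_3$, then it maps reach $t$ to reach at least $(l_1/t+l_3)^{-1}l_2^{-2}$. The volume element of the graph is $J=\sqrt{1+\|\nabla f\|^2}\in[1,2]$.

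Fix a smooth $\psi\ge0$ with maximum $1$ and support in $(1/4,1/2)$. For a width $h\le1$ and a height $\alpha\le ch^2$, we use the bump
\[
f(u)=\alpha\bigl[\psi(\|u\|/h)-t\,\psi(\|u\|/h-\tfrac12)\bigr].
\]
The integral of $fJ$ is positive at $t=0$ and nonpositive at $t=1$. Choose $t\in[0,1]$ so that
\begin{equation}\label{eq:balance}
\textstyle\int fJ\,du=0 .
\end{equation}
In operator norm, $\|\nabla^jf\|\le C_j\alpha/h^j$, with $C_j$ independent of $d$. Let $\M_\pm$ be the manifolds with bumps $\pm f$. They have equal volume, they agree off the bump, and $\dH(\M_+,\M_-)\ge\alpha$. Conditioned on lying over $B_h=B^d(0,h)$, a uniform point of $\M_\pm$ is $(U,\pm f(U))$, where $U$ has density proportional to $J$ on $B_h$. Let $\pi$ be the probability of this event.

\subsection{Two Ways to Hide a Bump}

We write $\|\cdot\|_{\psi_2}$ for the subgaussian Orlicz norm. A centered vector whose unit marginals have $\psi_2$ norm at most $t$ satisfies \eqref{eq:noise} with $\sigma=Ct$.

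\begin{lemma}[Shear]\label{lem:shear}
Put $\varsigma^2=\alpha h/d$. There are noise laws on $\M_+$ and $\M_-$ that satisfy \eqref{eq:noise} with $\sigma=C\varsigma$ and give the same law of $x$. There are also centered noise laws with $\|z\|\le C_d\varsigma$ that give the same law of $x$.
\end{lemma}

\begin{proof}
Define
\[
b(u)=u\int_0^1(fJ)(tu)\,t^{d-1}dt .
\]
Then $\dv b=\int_0^1\frac{d}{dt}\bigl[t^d(fJ)(tu)\bigr]dt=fJ$. Since $fJ$ is radial, \eqref{eq:balance} shows that $b$ is compactly supported inside $B_h$. Also $\|b\|\le C\alpha h/d=C\varsigma^2$ and $\|\nabla(b/J)\|\le C\alpha/d=C\varsigma^2/h$.

Let $\varphi$ be the density of $\mathcal N(0,\varsigma^2I_d)$, and put
\begin{equation}\label{eq:G}
G(u,y)=\frac{\dv_u\bigl(b(u)\varphi(y-u)\bigr)}{J(u)\varphi(y-u)}
=f(u)+\frac{\ip{b(u)}{y-u}}{\varsigma^2J(u)} .
\end{equation}
Let $Y=U+\varsigma g$, where $g$ is an independent standard Gaussian vector. The second expression in \eqref{eq:G} gives $\E[G(U,Y)\mid U]=f(U)$. The first expression and the divergence theorem give $\E[G(U,Y)\mid Y]=0$.

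Let $U'$ be a conditionally independent copy of $U$ given $Y$. In model $\pm$, observe the clean point $(U,\pm f(U))$ as
\[
x=\bigl(Y,\ \pm[G(U,Y)-G(U',Y)]\bigr).
\]
Add no noise off the bump. The noise is centered because $\E[G(U',Y)\mid U,Y]=0$. Exchanging $U$ and $U'$ shows that the law of $x$ does not depend on the sign.

It remains to bound the tails given $U=u$. The noise is
\[
z=\Bigl(\varsigma g,\ \pm\Bigl[\frac{\ip{b(u)}g}{\varsigma J(u)}-G(U',Y)\Bigr]\Bigr),
\]
so it suffices to show $\|G(U',Y)\|_{\psi_2}\le C\varsigma$.

If $\varsigma\|g\|\le2h$, then $\|Y\|\le3h$, and the bounds on $b$ show that $G(\cdot,Y)$ is $C$-Lipschitz on $B_h$. Given $Y$, the law of $U'$ has density at most $2$ with respect to $\mathcal N(Y,\varsigma^2I)$ conditioned on $B_h$. The latter measure is $\varsigma^{-2}$-strongly log-concave. Under it, a $1$-Lipschitz function minus its mean has $\psi_2$ norm at most $C\varsigma$ \cite{ledoux}. A bounded change of density and recentering change only the constant. Since $G(U',Y)$ has mean zero given $Y$, its conditional $\psi_2$ norm is at most $C\varsigma$.

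If $\varsigma\|g\|>2h$, then $\|g\|>2\sqrt d$, because $\varsigma\sqrt d\le h$. In this case
\[
|G(U',Y)|\le\alpha+C\|Y-U'\|\le C\varsigma\|g\|\le2C\varsigma\bigl(\|g\|-\sqrt d\bigr)_+ .
\]
The right side has $\psi_2$ norm at most $C\varsigma$ by Gaussian concentration. This proves the first claim.

For bounded noise, take $Y-U$ uniform on $B^d(0,\varsigma)$. In the first expression of \eqref{eq:G}, use this uniform density in the denominator. In the numerator, use a fixed smooth probability density rescaled to have support in the same ball. Both conditional mean identities still hold, and $|G|\le C_d(\alpha+\alpha h/\varsigma)\le C_d\varsigma$.
\end{proof}

\begin{lemma}[Decoy]\label{lem:decoy}
Place the center of the bump at the origin. Suppose that $\pi\le1/3$, let $0<\theta\le1$, and put $\eta=\theta\pi/(1-\pi)$. Let $\nu_\pm$ be the law of $(U,\pm f(U)/\theta)$. Define model $\pm$ as follows.
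\begin{itemize}
\item A clean point $(u,\pm f(u))$ over $B_h$ is observed as $(u,\pm f(u)/\theta)$ with probability $\theta$, and as $(u,0)$ otherwise.
\item Any other clean point $\xn$ is observed as a draw from $\nu_\mp$ with probability $\eta$, as $2\xn$ with probability $\eta$, and as $\xn$ otherwise.
\end{itemize}
Then both noises are centered, and the two laws of $x$ are equal.
\end{lemma}

\begin{proof}
By radial symmetry and \eqref{eq:balance}, both $\nu_+$ and $\nu_-$ have mean zero. So the noise is centered. In either model, the law of $x$ is $\theta\pi(\nu_++\nu_-)$ plus terms that do not involve the sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For (a) and (b), let $\M_0$ be a pancake with $\Lambda=cN^{1/d}\ge1$. Choose $c$ so that $\vol(\M_0)\le N\omega_d/2$. Then all the perturbed manifolds belong to the class, and $\pi\le C^dh^d/N$. We take $\alpha=ch^2$ throughout.

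\smallskip\noindent
\emph{Part (a).} Apply Lemma~\ref{lem:shear} with $h$ a small multiple of $\min\{1,\sigma^2d\}^{1/3}$.

\smallskip\noindent
\emph{Part (b).} Part (a) gives the first term of \eqref{eq:rate}. The other two follow from the testing arguments of \cite{kz,ps}, which we repeat to track the dependence on $d$, $D$ and $N$. Below, $c_1$ is a small universal constant. The flat face contains $m\ge(\Lambda/(4h))^d\ge16$ disjoint balls of radius $h$.

For the third term, take $z=0$ and $h=c_1(N\log n/n)^{1/d}$. Put a bump on each ball, with independent random signs. For small $c_1$ we have $m\ge\sqrt n$, and a given bump receives no sample with probability $(1-\pi)^{2n}\ge n^{-1/2}$. Multinomial counts are negatively associated, so some bump is missed with probability at least $1-e^{-1}$. Given the data, the sign of a missed bump is uniform. The error is therefore at least $\alpha/2$ with probability at least $(1-e^{-1})/2>1/4$.

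For the second term, take $z\sim\mathcal N(0,\sigma^2I)$ and $h=c_1(N\sigma^2L/n)^{1/(d+4)}$. If $h^3\le\sigma^2$, part (a) already gives error $ch^2$. Otherwise the definition of $h$ gives $N/h^{d+1}\ge c_1^{-d-4}n/L$. Then $m^2\ge(\Lambda/(4h))^{d+1}\ge n/L$, and
\[
2\log m+D\ge L-\log L\ge L/2 .
\]
Put a single bump on one of the $m$ balls, in one of $2^{D-d}$ unit normal directions that are pairwise $c$-separated. The resulting manifolds are $c\alpha$-separated. Since $D-d\ge D/(2d)$, the logarithm of their number is at least $L/(6d)$.

Compare each of these models with the one on $\M_0$. The laws of the base point in $\M_0$ have $\chi^2$ divergence at most $\E(J-1)^2\le C^dh^{d+4}/N$. Given the base point, the relative entropy of the observations is $f^2/(2\sigma^2)$. By the chain rule and $\sigma\le1$, the relative entropy of $2n$ samples is at most
\[
C^dnh^{d+4}/(N\sigma^2)=C^dc_1^{d+4}L\le L/(24d).
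\]
Fano's inequality gives error $c\alpha$ with probability at least $1/2$.

\smallskip\noindent
\emph{Part (c).} Let $C'$ be a large universal constant. If $H\le C'd$, then $\sigma\sqrt d\ge1$ for large $C_0$, and part (a) applies. So assume $H>C'd$.

Choose $m=\lceil e^{H/2}\rceil$ unit vectors in dimension $O(H)$ whose pairwise inner products are at most $1/100$ in absolute value. Normalized random sign vectors have this property with positive probability. Join them into a closed polygon. Its edges have length close to $\sqrt2$, adjacent edges meet at angles close to $\pi/3$, and nonadjacent edges are at distance at least $0.9$. Round the corners smoothly at a fixed scale, and dilate by a constant. This gives a closed curve with reach at least $4$, diameter at most $C$, length between $m$ and $Cm$, and a straight segment of length $2$.

For $d=1$, let $\M_0$ be this curve. For $d\ge2$, let $\M_0$ be its product with a $(d-1)$-dimensional pancake with $\Lambda=1$. Then $\M_0$ is connected, fits in $\R^D$, has reach at least $4$ and diameter at most $C$, and contains a flat unit disc. Its volume is at least $m\omega_d/2$ and at most $C^dm\omega_d\le N\omega_d/2$.

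Apply Lemma~\ref{lem:decoy} with $h=1$ and $\theta=1$. Here $\pi\le4e^{-H/2}$. Given any clean point, the noise is centered, bounded by $C$, and nonzero with probability at most $Ce^{-H/2}$. Its unit marginals therefore have $\psi_2$ norm at most $C/\sqrt H$. So \eqref{eq:noise} holds, while $\dH(\M_+,\M_-)\ge c$. \qed

\section{Smoothness and Heavy Tails}

We prove Theorem~\ref{thm:heavy}. Constants may now depend on $d,k,p,N,B$. Write $\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}$, in the order of the statement. Note that $\gamma_2\le\gamma_3$ exactly when $d\le kp$.

\subsection{Lower Bound}

Use a pancake with $\Lambda=1$ and a bump with $\alpha=ch^k$. It suffices to construct noise whose $p$th moments are at most $C\sigma^p$, since $\sigma$ can then be rescaled.

For $\gamma_1$, apply Lemma~\ref{lem:shear} with $h^{k+1}=\sigma^2$. For $\gamma_3$, apply Lemma~\ref{lem:decoy} with $\theta=1$ and $h^d=\sigma^p$.

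For $\gamma_2$ we may assume $d\le kp$. Apply Lemma~\ref{lem:decoy} with $h=\sigma^{\gamma_2/k}$ and $\theta=\sigma^p/h^d\le1$. On the bump, the $p$th moment is at most
\[
2\alpha^p\theta^{1-p}\le Ch^{kp+d(p-1)}\sigma^{-p(p-1)}=C\sigma^p .
\]
Off the bump, it is at most $C\theta h^d\bigl(1+(\alpha/\theta)^p\bigr)\le C\sigma^p$.

\subsection{Upper Bound}

Take two models with the same law of $x$, and put $\epsilon=\dH(\M,\M')$. After translating and possibly exchanging them, $0\in\M'$ and $d(0,\M)=\epsilon$.

\smallskip\noindent
\emph{Step 1: reduction to bounded dimension.} For a small fixed $\delta>0$, let $E$ be the span of $\delta$-nets of both manifolds. By (G4), $\dim E\le C_\delta$. Hence $\zeta=P_Ez$ satisfies $\E[\|\zeta\|^p\mid\xn]\le C_\delta\sigma^p$. Also $\|P_Ey\|\ge\|y\|-\delta$ for $y\in\M\cup\M'$.

For small $\sigma$, the event $\|P_Ex\|\le2\delta$ has probability at least $c_\delta$ under $\M'$. If $\epsilon>4\delta$, it has probability at most $C_\delta\sigma^p$ under $\M$. So $\epsilon\to0$ as $\sigma\to0$, uniformly in $D$ and in the models. From now on, fix $\delta=s$. We may assume $\epsilon\ge C_*\sigma^{\gamma_1}$ for a large constant $C_*$.

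\smallskip\noindent
\emph{Step 2: a test function.} Let $T=T_0\M'$. Apply (G1) and (G2) at scale $\sqrt\epsilon$. They show that $T$ is within $C\sqrt\epsilon$ of the tangent space of $\M$ at its point nearest to $0$. So $\M$ and $\M'$ contain graphs of maps $F$ and $F'$ over $T\cap B(0,2R)$, and these graphs include all of their points of norm at most $2R$. Both maps have $C^k$ norm at most $C$. Moreover $\|F'-F\|_\infty\le C\epsilon$ and $\|F'(0)-F(0)\|\ge\epsilon$.

Let $v$ be the unit vector along $F'(0)-F(0)$. By the Landau--Kolmogorov inequality, the gradient of $\ip v{F'-F}$ has norm at most $C\epsilon^{1-1/k}$. So this function is at least $\epsilon/2$ on the ball of radius $h=c\epsilon^{1/k}$.

Enlarge $E$ to contain $T$ and $v$. For a large constant $C'$, put
\[
\ell=C'\max\bigl\{\epsilon,\ (\sigma^p/\epsilon)^{1/(p-1)}\bigr\}.
\]
We have $\ell\le C'\max\{\epsilon,\sigma^2/\epsilon\}\le h$, once $C_*$ is large and $\sigma$ is small. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ within radius $1/2$ and to $0$ beyond radius $1$. Let $\Psi$ be smooth and compactly supported, with $\Psi(t)=t$ for $|t|\le1$. Writing $u=P_Tx$, define
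\[
\Phi(x)=\chi(P_Ex/R)\,\chi(u/h)\;\ell\,\Psi\Bigl(\frac{\ip v{x-F(u)}}{\ell}\Bigr).
\]
This function depends only on $P_Ex$, is $C$-Lipschitz, and is bounded by $C\ell$. It vanishes on $\M$. On $\M'$ it is nonnegative and has mean at least $c\epsilon h^d$.

\smallskip\noindent
\emph{Step 3: the effect of noise.} We bound $|\E[\Phi(x)\mid\xn]-\Phi(\xn)|$ in either model. Put $u=P_T\xn$.

Suppose that $\|\xn\|\le2R$ and $\|u\|\le2h$. Such points have total mass at most $Ch^d$. Within distance $c\ell$ of $\xn$, the first cutoff equals $1$ and $\Psi$ is the identity. There $\|\nabla^2\Phi\|\le C(\ell/h^2+1/h)\le C/h$. For $\|\zeta\|>c\ell$ we use the Lipschitz bound instead. Together these give
\[
|\Phi(\xn+z)-\Phi(\xn)-\ip{\nabla\Phi(\xn)}\zeta|\le C\|\zeta\|^2/h+C\|\zeta\|^p/\ell^{p-1}.
\]
The linear term has conditional mean zero.

At all other clean points, $\Phi(\xn)=0$. If $\|\xn\|\le2R$, then $\Phi(x)\ne0$ requires $\|\zeta\|\ge\|u\|/2$. If $\|\xn\|>2R$, it requires $\|\zeta\|\ge R/2$. By Markov's inequality, the effect is at most $C\ell\sigma^p/\|u\|^p$ in the first case and $C\ell\sigma^p$ in the second.

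The two models have the same value of $\E\Phi(x)$. Integrating the bounds above, we obtain
\[
\epsilon h^d\le Ch^d\Bigl(\frac{\sigma^2}h+\frac{\sigma^p}{\ell^{p-1}}\Bigr)+C\ell\sigma^pI,
\qquad I=1+\int_h^1t^{d-1-p}dt .
\]
Choose $C'$ large, and then $C_*$ large. The first term on the right is then at most half of the left side. Hence $\epsilon^{1+d/k}\le C\ell\sigma^pI$.

If $d>p$, then $I\le C$. The two possible values of $\ell$ give $\epsilon\le C\sigma^{\gamma_3}$ and $\epsilon\le C\sigma^{\gamma_2}$, respectively.

If $d\le p$, then $I\le Ch^{d-p}$, with an extra factor $\log(1/\sigma)$ when $d=p$. The same calculation gives the exponents $k$ and $kp/(k+p-1)$. Both exceed $\gamma_1$, except that the second equals $\gamma_1$ when $p=2$. So the logarithm matters only when $p=d=2$. In that case $\epsilon^{2+2/k}\le C\sigma^4\log(1/\sigma)$, which gives the stated bound. \qed

\section{Supporting Lemmas}\label{app:support}

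\subsection{Geometry}

Let $\M$ have reach at least $1$, and let $x,y\in\M$.
\begin{enumerate}
\item[(G1)] $d(y-x,T_x\M)\le\|y-x\|^2/2$.
\item[(G2)] $\|\exp_xv-x-v\|\le\|v\|^2/2$ for $v\in T_x\M$.
\item[(G3)] If $\|x-y\|\le1/2$, then $\|P_{T_x\M}-P_{T_y\M}\|\le d_\M(x,y)\le2\|x-y\|$.
\item[(G4)] For $t\le1/4$, $(t/2)^d/N_\M\le\mu(B(x,t))\le(3t)^d/N_\M$.
\end{enumerate}
Fact (G1) is \cite[Theorem 4.18]{federer}. The second fundamental form has norm at most $1$ \cite[Proposition 6.1]{nsw}, which gives (G2) and the first inequality in (G3). The second inequality is \cite[Proposition 6.3]{nsw}. The lower bound in (G4) follows from \cite[Lemma 5.3]{nsw}. The upper bound follows from (G3) and Bishop's comparison theorem, since the sectional curvatures are at least $-2$.

\begin{lemma}[Averages of Clean Points]\label{lem:avg}
If $X$ is a random point of $\M$ and $y\in\M$, then $d(\E X,\M)\le\E\|X-y\|^2$.
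\end{lemma}

\begin{proof}
Let $v$ be the projection of $\E X-y$ onto $T_y\M$. By (G1), $\|\E X-y-v\|\le\frac12\E\|X-y\|^2$. By (G2), $d(y+v,\M)\le\frac12\|v\|^2\le\frac12\E\|X-y\|^2$.
\end{proof}

\subsection{Weighted Sums}

\begin{lemma}\label{lem:sum}
Let $(w_i,Y_i)_{i\le n}$ be independent copies of a pair $(w,Y)\in[0,1]\times\R$. With probability at least $1-e^{-t}$, we have $\sum_iw_iY_i\le n\E[we^Y]+t$.
\end{lemma}

\begin{proof}
By convexity, $e^{wY}\le1-w+we^Y$. Hence $\E e^{\sum_iw_iY_i}\le e^{n\E[we^Y]}$. Apply Markov's inequality.
\end{proof}

\subsection{Computation}

\begin{lemma}[Fitting the Planes]\label{lem:plane}
Under \eqref{eq:disc}, a valid subspace $T_o$ can be found in time polynomial in $D$ and $e^H$.
\end{lemma}

\begin{proof}
By semidefinite programming, find $0\preceq S\preceq I$ with $\operatorname{tr}S\le d$ and $\|(I-S)y\|\le6R^2$ for all $y\in\mathcal Y$. The matrix $P_T$ is feasible. Let $E$ be spanned by the eigenvectors of $S$ with eigenvalue at least $1/2$. Then $\dim E\le2d$, and $d(y,E)\le12R^2$ on $\mathcal Y$. By \eqref{eq:disc}, $\|(I-P_E)P_T\|\le17R$.

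For a unit vector $v$, put $g(v)=\max_{y\in\mathcal Y}\ip vy/R$. By \eqref{eq:disc}, $|g(v)^2-\|P_Tv\|^2|\le11R$. Take a $1/4$-net of the unit sphere of $E$, of size at most $C^d$. By linear programming, find a symmetric $S'$ on $E$ with $|\ip v{S'v}-g(v)^2|\le12R$ on this net. The matrix $P_EP_TP_E$ is feasible, and every solution satisfies $\|S'-P_T\|\le46R+34R=80R$.

Let $T_o$ be the top $d$-dimensional eigenspace of $S'$. Weyl's inequality gives $\|P_o-P_T\|\le160R$. Hence $d(y,T_o)\le165R^2\le R/100$ on $\mathcal Y$.
\end{proof}

\begin{lemma}[Anchors in Polynomial Time]\label{lem:fast}
Assume \eqref{eq:regime} and $\sigma\le\max\{c_0/\sqrt D,e^{-C_0H}\}$. With probability at least $1-Cn^{-2}$, a polynomial-time procedure finds $\mathcal O$ with $|\mathcal O|\le K$ and $\dH(\mathcal O,\M)\le s$.
\end{lemma}

\begin{proof}
Work on the events of Appendix~\ref{app:main}(a). We first construct points $\hat x_i$ such that $\|\hat x_i-x_{i\natural}\|\le5s_0$, apart from fewer than $n/(4K)$ indices. Call the indices satisfying this bound good.

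If $\sigma\sqrt D\le c_0$, take $\hat x_i=x_i$. Then $\mathbb P(\|z\|>s_0)\le5^De^{-s_0^2/(8\sigma^2)}\le1/(8K)$, and Chernoff's bound applies.

Otherwise $\sigma\le e^{-C_0H}$. A net argument shows that, except with probability $e^{-n}$, the $n\times D$ noise matrix has operator norm at most $\eta\sqrt n$, where
\[
\eta=C\sigma\bigl(1+\sqrt{D/n}\bigr)\le Ce^{-C_0H/2}.
\]
Put $\lambda=s_0/\sqrt{2K}\ge2\eta$. Let $E$ be spanned by the right singular vectors of the centered data matrix with singular value at least $\lambda\sqrt n$. Let $\hat x_i$ be the projection of $x_i$ onto $\bar x+E$, where $\bar x$ is the batch mean.

The centered clean matrix has squared Frobenius norm at most $nK^2$. So Weyl's inequality gives $\dim E\le4K^2/\lambda^2$. The sample average of each cell is within $\lambda\sqrt{2K}=s_0$ of $\bar x+E$. Hence all of $\M$ is within $4s_0$ of $\bar x+E$, and $\|\hat x_i-x_{i\natural}\|\le4s_0+\|P_Ez_i\|$. Finally,
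\[
\textstyle\sum_i\|P_Ez_i\|^2\le n\eta^2\dim E<ns_0^2/(4K)
\]
for large $C_0$. This gives the required points.

Now keep each $\hat x_i$ that has at least $n/(4K)$ of these points within distance $12s_0$. Every good point is kept, because each cell contains more than $n/(4K)$ good indices. Every kept point is within $12s_0$ of a good point, and hence within $18s_0$ of some net point $y_j$.

Let $\mathcal O$ be a maximal set of kept points with pairwise distances greater than $36s_0$. Each $y_j$ is within $18s_0$ of at most one of them, so $|\mathcal O|\le K$. Every point of $\M$ is within $7s_0$ of a good point. Therefore $\dH(\mathcal O,\M)\le43s_0\le s$.
\end{proof}

\end{document}
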